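# THE PRICE OF THE INPUT DIMENSION IN MARGIN-BASED CLASSIFICATION WITH INPUT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** On clean data, a margin makes the sample size of linear classification independent of the input dimension $n$. We determine what happens when every training input carries Gaussian noise of variance $\sigma^2$ per coordinate and error $\varepsilon$ is required on clean inputs. For binary linear classification there are infinitely many transitions, at the margins $\gamma_t=1/(1+2\sqrt t)$. Above $\gamma_1=1/3$ the optimal sample size is bounded in $n$. Between $\gamma_{t+1}$ and $\gamma_t$ it is $n^{1-\Theta(\ln^{-t}(1/\varepsilon))}$. In particular, it is sublinear at every margin. For ReLU networks of any depth at least two, the optimal sample size is linear in $n$. Its coefficient is $(\sigma\Lambda/\gamma)^4/\varepsilon^2$ up to absolute constants, where $\gamma$ is the margin and $\Lambda$ is a product of weight norms.

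## 1. Introduction

Training data are often recorded with errors, while the rule to be learned concerns the true inputs. For clean data, the margin explains why a classifier can generalize from far fewer examples than there are input coordinates [2, 11, 12]. Independent errors in $n$ coordinates have length of order $\sqrt n$, which eventually exceeds every fixed margin. It is therefore unclear whether the margin still protects a learner from the dimension.

Choe, Koh and Lee [4] studied margin and Gaussian input noise together in the PAC-Bayesian framework. Their bound for linear classifiers has no dimension term. Their bound for networks contains the product of $n$ with norms of the input and weights. Both arguments keep the whole noise vector small enough to be absorbed by the margin, which forces $\sigma=O(n^{-1/2})$. Both bounds also use the empirical margin loss of the clean sample. In this paper $\sigma$ is fixed, the learner sees only noisy inputs, and we ask which dependence on $n$ is unavoidable.

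Learning from noisy inputs is known in statistics as the errors-in-variables problem. Stefanski [14] constructed unbiased estimators under Gaussian errors. Loustau and Marteau [9] obtained minimax classification rates in fixed dimension, for smooth densities and noise with polynomially decaying Fourier transform. Cesa-Bianchi et al. [3] gave online algorithms whose bounds involve the second moment of the noisy input, which is at least $\sigma^2n$ here. Recent papers treat erased coordinates [18], linear regression with measurement error [19], and networks trained on heavily corrupted inputs [15]. To our knowledge, no distribution-free bound sublinear in $n$ was known for general margins, and the optimal dependence on $n$ was unknown for both models.

Put
$$\gamma_t=\frac1{1+2\sqrt t},\qquad t=0,1,2,\dots$$
For linear classifiers on the unit ball, we show that the optimal sample size $m_{\rm lin}(n)$ is bounded if $\gamma>1/3$. If $t\ge1$, $\gamma_{t+1}<\gamma<\gamma_t$ and $\varepsilon$ is small, then
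$$c\,n^{1-C_\gamma/\ln^t(1/\varepsilon)}\le m_{\rm lin}(n)\le C\,n^{1-c_\gamma/\ln^t(1/\varepsilon)}. \tag{1}$$
Here $c_\gamma,C_\gamma>0$ depend only on $\gamma$, and $c,C>0$ do not depend on $n$. Thus $o(n)$ examples always suffice, but no single exponent below one works for all $\varepsilon$ when $\gamma<1/3$.

One hidden layer removes this saving. For ReLU networks with $\|W_1\|_F\prod_{i\ge2}\|W_i\|_2\le\Lambda$, when $\gamma/\Lambda$ is small compared with $\sigma$ and the input radius, we prove
$$c\Big(\frac{\sigma\Lambda}{\gamma}\Big)^4\frac n{\varepsilon^2}\le m_{\rm net}(n)\le C\Big(\frac{\sigma\Lambda}{\gamma}\Big)^4\frac n{\varepsilon^2}+C'. \tag{2}$$
Now $c,C$ are absolute, and $C'$ is independent of dimension, width and depth. All lower bounds hold for arbitrary learners.

Several earlier ideas enter the proofs. Kong and Valiant [8] used products of inner products to estimate the accuracy of the best linear predictor from a sublinear sample. We use such products, indexed by trees, to classify. Trees play a related role in Montanari and Wein [10]. The geometric step refines the perceptron argument [12]. The lower bound in (1) combines moment matching, used for separable distributions by Dagan and Feldman [5], with the cavity method [16]. Its hidden directions must be found one after another, as in the leap structure of Abbe et al. [1].

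### 1.1. Preliminaries

Vector norms are Euclidean. For complex vectors, $a\cdot b=\sum_j a_jb_j$, without conjugation.

**The input noise.** Let $(x_i,y_i)$, $i\le m$, be independent with law $\mathcal D$. The learner knows $\sigma>0$ and the parameters of the model. It receives the pairs $(\tilde x_i,y_i)$, where $\tilde x_i=x_i+\sigma g_i$ and the $g_i\sim N(0,I_n)$ are independent of everything else.

**Optimal sample size.** The loss of a classifier $h$ is $L_0(h)=\Pr_{\mathcal D}[h(x)\ne y]$. Each section specifies a family of admissible distributions. The optimal sample size is the least $m$ for which some learner, possibly randomized, achieves $L_0(h)\le\varepsilon$ with probability at least $2/3$ for every admissible $\mathcal D$. We assume $0<\varepsilon<1/2$.

If $g,g'$ are independent standard Gaussian vectors and $F$ is a polynomial, then
$$\mathbb E\,F\big(x+\sigma(g+\mathrm ig')\big)=F(x). \tag{3}$$
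Indeed, the law of $g+\mathrm ig'$ is invariant under multiplication by unit complex numbers, so homogeneous terms of positive degree have mean zero. This way of removing noise goes back to [14].

We also use the following standard facts.

- A polynomial $F$ of degree $j$ in standard Gaussian variables satisfies $\|F\|_4\le3^{j/2}\|F\|_2$ [7].
- If $G$ is an $N\times n$ standard Gaussian matrix, then with probability at least $1-2e^{-s^2/2}$, all unit $u$ satisfy $\big|\|Gu\|-\sqrt N\big|\le\sqrt n+s$ [6].
- $TV\le\sqrt{KL/2}$, $\ KL\le\chi^2$, and $TV\le\frac12\sqrt{\chi^2}$.

**Lemma 1.1.** *Fix a point $x^*$ and distinct labels $y_+,y_-$. For $s=\pm1$, let $\mathcal D_s$ be a random distribution which, with probability at least $1-p$, is admissible and gives mass greater than $\varepsilon$ to $(x^*,y_s)$. If $m$ examples suffice for learning, then the two laws of the noisy sample, averaged over $\mathcal D_s$, are at total variation distance at least $1/3-2p$.*

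*Proof.* The event $h(x^*)=y_+$ has probability at least $2/3-p$ when $s=1$, and at most $1/3+p$ when $s=-1$. □

### 1.2. Outline of the paper

Section 2 proves (1), beginning with the upper bound. Section 3 proves (2) and compares the results with earlier bounds and with adversarial perturbations. Section 4 states what remains open.

## 2. Binary linear classification

Let $0<\gamma\le1$. In this section $\mathcal D$ is admissible if, almost surely, $\|x\|\le1$, $y\in\{-1,1\}$ and $y(w^*\cdot x)\ge\gamma$, for some unit vector $w^*$. Write $v=yx$. Every weighted mean $u$ of $v$ satisfies
$$\|u\|\le1,\qquad w^*\cdot u\ge\gamma. \tag{4}$$
The vector $y_i\tilde x_i$ is a copy of $v$ plus independent $N(0,\sigma^2I)$ noise.

### 2.1. Generalization bound with input noise

We first identify quantities that can be estimated from $o(n)$ examples.

**Tree moments.** A marked tree $\tau$ is a finite rooted tree with an integer $e_a\ge0$ at each vertex $a$. Place independent copies $v_a$ of $v$ at the vertices. For $\|x\|\le1$, put
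$$F_\tau=\prod_a(v_a\cdot x)^{e_a}\prod_{\text{edges }ab}v_a\cdot v_b,\qquad A_\tau(x)=\mathbb EF_\tau,\qquad V_\tau(x)=\mathbb E[F_\tau v_{\rm root}].$$
If $\tau$ is obtained by attaching $\tau_1,\dots,\tau_j$ to a new root with mark $e$, independence gives
$$A_\tau=\mathbb E\Big[(v\cdot x)^e\prod_l v\cdot V_{\tau_l}\Big],\qquad V_\tau=\mathbb E\Big[v\,(v\cdot x)^e\prod_l v\cdot V_{\tau_l}\Big]. \tag{5}$$

**Lemma 2.1.** *Let $\tau$ have at most $T$ vertices, and let $m\ge Kn^{1-1/T}$ with $K\ge2T$. There is an estimator from the noisy sample such that*
$$\mathbb E\big(\hat A_\tau(x)-A_\tau(x)\big)^2\le C(\tau,T,\sigma)/K\qquad\text{for every }\|x\|\le1.$$

*Proof.* Let $\zeta_i=y_i\tilde x_i+\mathrm i\sigma g_i'$, where the learner draws the standard Gaussian vectors $g_i'$. For each injection $\pi$ of the vertices into $\{1,\dots,m\}$, substitute $\zeta_{\pi(a)}$ for $v_a$ in $F_\tau$. Let $\hat A_\tau$ be the real part of the average over $\pi$. It is unbiased by (3).

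Condition one term on the $\zeta$'s at $j\ge1$ of its vertices. By (3), the other $\zeta$'s may be replaced by their clean versions inside the conditional expectation. For each fixed $p$, an inner product of two distinct noisy vectors has $L^p$ norm $O(\sqrt n)$. Every other factor has $L^p$ norm $O(1)$. Any $j$ vertices of a tree span at most $j-1$ edges. By the Jensen and Hölder inequalities, the conditional expectation thus has $L^2$ norm $O(n^{(j-1)/2})$.

Two terms sharing exactly $j$ examples are conditionally independent given these examples. Their covariance is therefore $O(n^{j-1})$, and it is zero for $j=0$. Such pairs form a fraction $O(m^{-j})$ of all pairs. The variance is at most a constant times $\sum_{j=1}^Tn^{j-1}m^{-j}\le T/K$. □

The classifier will use weighted means that depend on the test point. The next lemma controls all of them at once. Its proof uses Maurey's sampling argument and a perceptron covering argument, as in [17]. For $D\ge1$, let
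$$\mathcal K(D)=\{\mathbb E[f(v)v]:0\le f\le3^D,\ \mathbb Ef(v)=1\}.$$

**Lemma 2.2.** *For $0<\delta<1$ there is $C_0=C_0(\delta)$ such that the unit ball has a measurable partition into at most $e^{C_0D}$ cells with the following property. Any two points $z,z'$ in one cell satisfy $|(z-z')\cdot u|\le\delta$ for all $u\in\mathcal K(D)$.*

*Proof.* Let $j=\lceil128/\delta^2\rceil$ and $u=\mathbb E[f(v)v]\in\mathcal K(D)$. By Chebyshev's inequality, the average of $j$ independent draws from the law weighted by $f$ is within $\delta/8$ of $u$ with probability at least $1/2$. For unweighted draws, this probability is at least $3^{-Dj}/2$. Hence a maximal subset $\mathcal N\subset\mathcal K(D)$ with mutual distances greater than $\delta/4$ has at most $2\cdot3^{Dj}$ elements.

Order $\mathcal N$. Given $z$, start from $p=0$. While some $u\in\mathcal N$ has $|(z-p)\cdot u|>\delta/4$, take the first one and add $(\delta/4)\operatorname{sign}((z-p)\cdot u)\,u$ to $p$. Each step decreases $\|z-p\|^2$ by at least $\delta^2/16$. There are thus at most $(2|\mathcal N|+1)^{16/\delta^2}$ final values of $p$, and these define the cells. Within a cell, $|(z-z')\cdot u|\le\delta/2$ on $\mathcal N$. Passing to $\mathcal K(D)$ adds at most $2\cdot\delta/4$. □

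The critical margins come from the following inequality.

**Lemma 2.3.** *Let $r\ge1$ and $\gamma>\gamma_r$. There is $c_0=c_0(\gamma,r)\in(0,1)$ such that, if $u,u_1,\dots,u_r$ satisfy (4) and $(u_a+u)\cdot u_b\le c_0$ for all $b<a$, then*
$$\|u\|^2\ge\min_a(-u\cdot u_a)+c_0.$$

*Proof.* The vectors, including $w^*$, may be taken in $\mathbb R^{r+2}$. If no $c_0$ works, compactness gives vectors satisfying (4) with $(u_a+u)\cdot u_b\le0$ for $b<a$, and
$$\ell_a:=-u\cdot u_a\ge q:=\|u\|^2>0\qquad\text{for all }a.$$
The vectors $z_a=u_a+(\ell_a/q)u$ are orthogonal to $u$, and
$$w^*\cdot z_a\ge2\gamma,\qquad\|z_a\|^2\le1-q,\qquad z_a\cdot z_b\le\ell_b-\ell_a\ell_b/q\le0\quad(b<a).$$
Their average $z$ has $w^*\cdot z\ge2\gamma$ and $\|z\|^2\le(1-q)/r$. In particular $q<1$. The Bessel and Cauchy–Schwarz inequalities give
$$1\ge\frac{\gamma^2}q+\frac{4r\gamma^2}{1-q}\ge\gamma^2(1+2\sqrt r)^2,$$
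which contradicts $\gamma>\gamma_r$. □

**The classifier.** Let $r=t+1$ and $\gamma>\gamma_r$. Set
$$M=\frac{12}{c_0^2},\qquad H=2+8rM,\qquad\delta=\min\Big\{\frac{c_0}{20},\frac1{rM}\Big\},$$
$$J=r+\lceil3/\delta\rceil,\qquad\beta=\delta/J,\qquad N_0=\lceil3/\beta\rceil+J,$$
and $C_1=C_0(\delta)+1+\ln(2N_0)$. Choose an integer $\Gamma\ge C_1$ such that
$$\frac3\delta\exp\Big(C_1D-\frac{\delta\Gamma D}{2H}\Big)\le\frac\delta H\qquad\text{for all }D\ge1. \tag{6}$$
These constants depend only on $\gamma$ and $t$. Put $D_i=\Gamma^i\lceil\ln(1/\varepsilon)\rceil$.

For $\|z\|\le1$ and indices $1\le i_1<\dots<i_r\le N_0$, define a *chain* $u_1,\dots,u_r$ recursively by
$$\Phi_a(v)=v\cdot z-M\sum_{b<a}\big((v-z)\cdot u_b\big)^2,\qquad f_a=\Big(1+\frac{\Phi_a}H\Big)^{D_{i_a}},\qquad u_a=\frac{\mathbb E[f_a(v)v]}{\mathbb Ef_a(v)}.$$
The weight $f_a$ favors points that correlate with $z$ and resemble $z$ in the directions already found. Since $|\Phi_a|\le H/2$ on the unit ball, $u_a\in\mathcal K(D_{i_a})$.

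The *score* of the chain is $\min_a\Phi_a(u_a)$, and its *value* is its score minus $\beta i_r$. Given a test input $x$, the classifier estimates the values of all chains with $z=x$ or $z=-x$. It selects one with the largest estimate. It predicts $1$ if that chain has $z=x$, and $-1$ otherwise.

**Theorem 2.4.** *Let $t\ge0$ and $\gamma>\gamma_{t+1}$. There is an integer $T\le C(\gamma,t)\ln^t(1/\varepsilon)$, with $T=1$ if $t=0$, such that*
$$m_{\rm lin}(n)\le C(\gamma,t,\sigma,\varepsilon)\,n^{1-1/T}\qquad\text{for all }n.$$

*Proof. Step 1: estimating the scores.* Let $D=D_{N_0}$, $s_0=0$ and $s_a=1+(2D+1)s_{a-1}$. The weight $f_a$ is a polynomial in $v\cdot z$ and the numbers $v\cdot u_b$, $b<a$. Its total degree in the latter is at most $2D$.

By (5) and induction, $u_a$ is a linear combination of vectors $V_\tau(z)$ whose trees have at most $s_a$ vertices. Its coefficients, and the numbers $\mathbb Ef_a$, $z\cdot u_a$ and $u_a\cdot u_b$ for $b<a$, are computed from finitely many moments $A_\tau(z)$ with at most $s_a$ vertices. This computation is a fixed sequence of arithmetic operations. Its inputs lie in $[-1,1]$, and its only divisors are the numbers $\mathbb Ef_b\ge2^{-D}$. Hence there is $\eta>0$, independent of $n$, $\mathcal D$ and $z$, such that errors of at most $\eta$ in the moments change every score by at most $\delta$.

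Take $T=s_r\le(2D+2)^t$, and apply Lemma 2.1 with $K$ large. For each fixed $x$, all scores are then estimated within $\delta$, except with probability $\varepsilon/6$. By Markov's inequality, with probability at least $2/3$ the inputs $x$ at which this fails have mass at most $\varepsilon/2$.

*Step 2: typical test points.* Let $v_0=yx$ for a test pair $(x,y)$. For $1\le i\le N_0$, let $E_i$ be the cell containing $v_0$ in the partition of Lemma 2.2 for $\mathcal K(D_{i-1})$. Outside a set of test pairs of mass $\varepsilon/2$,
$$\Pr[v\in E_i]\ge\frac{\varepsilon}{2N_0}e^{-C_0D_{i-1}}\ge e^{-C_1D_{i-1}}\qquad\text{for all }i.$$
It suffices to show that such a pair is classified correctly when the scores are estimated within $\delta$.

Put $\bar v_i=\mathbb E[v\mid v\in E_i]$ and $\ell_i=v_0\cdot\bar v_i$. Then $\bar v_i\in\mathcal K(D_i)$, and
$$|(\bar v_i-v_0)\cdot u|\le\delta\qquad\text{for }u\in\mathcal K(D_{i-1}). \tag{7}$$

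*Step 3: chains with the correct sign.* We claim that every chain with $z=v_0$ satisfies
$$\text{score}\ge\min_a\ell_{i_a}-4\delta. \tag{8}$$
Fix $a$ and write $i=i_a$. The earlier vectors $u_b$ belong to $\mathcal K(D_{i-1})$. Thus, on $E_i$, the term subtracted in $\Phi_a$ is at most $rM\delta^2\le\delta$.

On $E_i$, the variable $v\cdot v_0$ is at most $1$ and has mean $\ell_i\ge-1$. It is therefore at least $\ell_i-\delta$ with conditional probability at least $\delta/3$. This gives
$$\Pr[\Phi_a(v)\ge\ell_i-2\delta]\ge(\delta/3)e^{-C_1D_{i-1}}.$$
The weight $f_a$ on $\{\Phi_a<\ell_i-3\delta\}$ is at most $e^{-\delta D_i/(2H)}$ times its minimum on $\{\Phi_a\ge\ell_i-2\delta\}$. By (6), the former set has weighted probability at most $\delta/H$. The weighted mean of $\Phi_a$ is thus at least $\ell_i-4\delta$. Since $\Phi_a$ is concave, the same bound holds for $\Phi_a(u_a)$. This proves (8).

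*Step 4: the selected chain has the correct sign.* Let it be $u_1,\dots,u_r$, with score $S\le1$ and last index $i$. No chain has value greater than $S-\beta i+2\delta$. By (8), the correct chain with indices $1,\dots,r$ has value at least $-1-5\delta$. Hence $S\ge-2$ and $\beta i\le3$. In particular $i+J\le N_0$.

Suppose the selected chain has $z=-v_0$. The definition of its score gives
$$-v_0\cdot u_a\ge S,\qquad|(u_a+v_0)\cdot u_b|\le\sqrt{3/M}=c_0/2\quad(b<a). \tag{9}$$
If $r$ of the indices $j\in\{i+1,\dots,i+J\}$ had $\ell_j>S+8\delta$, then (8) would give a chain of value greater than $S-\beta i+3\delta$. This is impossible. So $\ell_j\le S+8\delta$ for a set of $J'\ge3/\delta$ of these indices.

Let $u$ be the average of the corresponding vectors $\bar v_j$. For two such indices $j<j'$, (7) gives $\bar v_{j'}\cdot\bar v_j\le\ell_j+\delta\le S+9\delta$. Consequently
$$\|u\|^2\le\frac1{J'}+\Big(1-\frac1{J'}\Big)(S+9\delta)\le S+10\delta.$$
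On the other hand, every $u_a$ lies in $\mathcal K(D_i)$, so $|(u-v_0)\cdot u_a|\le\delta$ by (7). Together with (9), this gives $-u\cdot u_a\ge S-\delta$ and $(u_a+u)\cdot u_b\le c_0$ for $b<a$. Lemma 2.3 yields $\|u\|^2\ge S-\delta+c_0\ge S+19\delta$, a contradiction. □

### 2.2. A matching lower bound

We now hide $t$ directions in the data, so that each can be found only through a $D$-th power of the preceding one. For a multi-index $\alpha$, write $\xi^\alpha=\prod_k\xi_k^{\alpha_k}$.

**Lemma 2.5.** *Let $t\ge1$, $D\ge2$ and $0<\delta<1/4$. There are finitely supported laws $P_+,P_-$ on $[-1,1]^t$ with the following properties.*

1. *Every nonzero point of their supports has $\|\xi\|\le1+\delta$ and $\sum_k\xi_k\ge1-2\delta$.*
2. *$P_-(\{0\})=0$ and $P_+(\{0\})\ge e^{-C_2D}$, where $C_2=C_2(t,\delta)$.*
3. *For $k\ge2$, $\mathbb E_\pm[\xi_k\xi^\alpha]=0$ if $\alpha_{k-1}<D$ and $\alpha_l=0$ for all $l\ge k$.*
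4. *$\mathbb E_+\xi^\alpha=\mathbb E_-\xi^\alpha$ if $\alpha_t<D$.*

*Proof.* Let $b_j=1-\delta+\delta j/D$ for $1\le j\le D$. Lagrange interpolation gives numbers $c_j$ with
$$\sum_jc_jp(b_j)=p(0)\qquad\text{whenever }\deg p<D. \tag{10}$$
They satisfy $|c_j|\le(D/\delta)^{D-1}/((j-1)!(D-j)!)$, so $K:=\sum_j|c_j|\le(2e/\delta)^D$.

Write $[\xi]$ for the unit mass at $\xi$, and put
$$\mu_+=[0]+\sum_{c_j<0}|c_j|\,[b_je_t],\qquad\mu_-=\sum_{c_j>0}c_j\,[b_je_t].$$
By (10), these measures have the same mass and the same first moment $M_t=\int\xi_t\,d\mu_\pm$. For $k=t,\dots,2$, define
$$\mu_k=\frac{M_k}\delta\sum_j|c_j|\,\big[b_je_{k-1}-\delta\operatorname{sign}(c_j)e_k\big],\qquad M_{k-1}=\int\xi_{k-1}\,d\mu_k.$$
Normalize $\mu_\pm+\mu_2+\dots+\mu_t$ to obtain $P_\pm$. The common normalizing constant is at most $t(K/\delta)^t$. Properties 1 and 2 follow, and property 4 follows from (10).

For property 3, the coordinate $\xi_k$ is nonzero only under $\mu_k$ and $\mu_{k+1}$, where $\mu_{t+1}$ means $\mu_\pm$. All coordinates below $k-1$ vanish under both. It remains to consider $\xi^\alpha=p(\xi_{k-1})$ with $\deg p<D$. Then $\mu_{k+1}$ contributes $M_kp(0)$ and $\mu_k$ contributes $-M_k\sum_jc_jp(b_j)$. These cancel. □

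The next lemma turns vanishing moments into a bound on conditional expectations.

**Lemma 2.6.** *Let $A$ be a finitely supported random matrix with columns $A_1,\dots,A_t$ of norm at most one. Let $A'$ be an independent copy, and put $\rho_k=A_k\cdot A'_k$. Let $(\xi_i,\eta_i)\in\mathbb R^t\times\mathbb R$, $i\le b$, be finitely supported, independent of each other and of $A$, with $\|\xi_i\|_1,|\eta_i|\le K$. Let $o_i=A\xi_i+g_i$, with independent standard Gaussian $g_i$.*

*Suppose that $\psi_i\ge0$ and that $|\rho^\alpha|\le\psi_i(\rho)$ whenever $\mathbb E[\eta_i\xi_i^\alpha]\ne0$. Then*
$$\mathbb E\Big(\mathbb E\Big[\prod_i\eta_i\,\Big|\,o_1,\dots,o_b\Big]\Big)^2\le C(b,K)\,\mathbb E\prod_i\psi_i(\rho).$$

*Proof.* Relative to standard Gaussian measure, the observations have density
$$p(o)=\mathbb E\prod_i\exp\big(o_i\cdot A\xi_i-\|A\xi_i\|^2/2\big).$$
Define $q(o)$ by inserting $\prod_i\eta_i$ in this expectation. With norms taken under Gaussian measure, the left side of the claim is $\int q^2/p\le\|q\|_4^2\|1/p\|_2$. Jensen's inequality gives $p(o)\ge\exp(\sum_io_i\cdot\mathbb E[A\xi_i]-bK^2/2)$. Hence $\|1/p\|_2\le e^{3bK^2/2}$.

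By the generating function of the Hermite polynomials, the Hermite component of $q$ of degrees $j_1,\dots,j_b$ in $o_1,\dots,o_b$ has $L^2$ norm at most $\|S\|/\sqrt{j_1!\cdots j_b!}$, where
$$S=\mathbb E\bigotimes_i\eta_i(A\xi_i)^{\otimes j_i}.$$
Expand $A\xi_i=\sum_k\xi_{ik}A_k$. Then $S$ is a linear combination of expected tensor products of columns of $A$. The coefficients have the form $\prod_i\mathbb E[\eta_i\xi_i^{\alpha_i}]$, and their absolute values sum to at most $K^{b+\sum j_i}$. The corresponding expected tensor has squared norm $\mathbb E\rho^{\alpha_1+\dots+\alpha_b}$. If its coefficient is nonzero, this is at most $\Psi:=\mathbb E\prod_i\psi_i(\rho)$.

Applying the $L^4$–$L^2$ inequality to each component and summing, we obtain
$$\|q\|_4\le\sqrt\Psi\,\Big(K\sum_{j\ge0}\frac{(\sqrt3K)^j}{\sqrt{j!}}\Big)^b.\qquad\square$$

**Lemma 2.7.** *Let $m\le N$ and $\kappa>0$. Let $(\varphi_i,\xi_i)$, $i\le m$, be independent, with $\varphi_i$ a uniform sign and $\xi_i\sim P_{\varphi_i}$. Independently, let $\theta_1,\dots,\theta_N$ be independent and uniform in $\{-1,1\}^t$. Put*
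$$Y_{ji}=\kappa\,\theta_j\cdot\xi_i/\sqrt N+g_{ji},$$
*with independent standard Gaussian $g_{ji}$. For $T=1+D+\dots+D^t$, the mutual information satisfies*
$$I(\varphi;Y)\le C\Big(\frac mN+\frac{m^T}{N^{T-1}}\Big),$$
*where $C$ does not depend on $m$ or $N$.*

*Proof.* Put $\lambda=m/N$. Let $\Theta$ and $\Xi$ be the matrices with rows $\theta_j$ and $\xi_i$. First fix the signs $\varphi_i$, and consider the model with only $N'\le N$ rows and $m'\le m$ columns of $Y$. The factor $1/\sqrt N$ is kept unchanged. Draw $(\Theta,\Xi)$ and $(\Theta',\Xi')$ independently from the posterior given $Y$, and set
$$R_k=\frac1N\sum_{j\le N'}\theta_{jk}\theta'_{jk},\qquad Q_k=\frac1N\sum_{i\le m'}\xi_{ik}\xi'_{ik}.$$
For even $p$, let $r_k(p)$ and $q_k(p)$ be the largest $L^p$ norms of $R_k$ and $Q_k$, over all $N'$, $m'$ and choices of signs. Clearly $r_k(p)\le1$ and $q_k(p)\le\lambda$.

Expanding the power gives
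$$\mathbb ER_k^p=N^{-p}\sum_{j_1,\dots,j_p}\mathbb E\big(\mathbb E[\theta_{j_1k}\cdots\theta_{j_pk}\mid Y]\big)^2.$$
Consider a tuple in which exactly $a$ indices occur once. There are $O(N^{a+(p-a)/2})$ such tuples. Condition on the rows of $Y$ outside the tuple. Then $\Xi$ has the posterior law of a smaller model, and the $\theta_j$ in the tuple remain uniform and independent of it.

Apply Lemma 2.6 with $A=\Xi/\sqrt N$, latent vectors $\kappa\theta_j$, and $\eta$ the appropriate power of $\theta_{jk}$. Since $\mathbb E[\theta_{jk}\theta_j^\alpha]\ne0$ requires $\alpha_k\ge1$, we may take $\psi=|Q_k|$ for indices occurring once, and $\psi=1$ for the others. After averaging, the term is at most $Cq_k(p)^a$. Summing over $a$ gives
$$r_k(p)\le C\big(N^{-1/2}+q_k(p)\big). \tag{11}$$

Expand $\mathbb EQ_k^p$ in the same way, now conditioning on the columns outside the tuple. Use $A=\Theta/\sqrt N$ and latent vectors $\kappa\xi_i$. For $k\ge2$, property 3 allows
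$$\psi=|R_{k-1}|^D+\sum_{l\ge k}|R_l|$$
at each index occurring once. There are $O(m^{a+(p-a)/2})$ tuples with $a$ such indices. Since $\sqrt m/N\le N^{-1/2}$, we get
$$q_k(p)\le C\Big(N^{-1/2}+\lambda\,r_{k-1}(pD)^D+\lambda\sum_{l\ge k}r_l(p)\Big). \tag{12}$$

Let $T_1=1$ and $T_k=1+DT_{k-1}$, so that $T=T_{t+1}$. We claim that for every integer $j\ge0$, every $k\le t$ and every even $p$,
$$r_k(p)\le C_{j,p}\big(N^{-1/2}+\lambda^{\min(j,T_k)}\big). \tag{13}$$
This is trivial for $j=0$. For $k=1$ it follows from (11) and $q_1(p)\le\lambda$. For $k\ge2$, the step from $j$ to $j+1$ follows from (11) and (12). Indeed, $1+D\min(j,T_{k-1})$ and $1+\min(j,T_l)$, for $l\ge k$, are all at least $\min(j+1,T_k)$.

Now let the signs be random, and write $\varphi_{-i}$ for all signs except the $i$-th. Independence, the chain rule and $KL\le\chi^2$ give
$$I(\varphi;Y)\le\sum_iI(\varphi_i;Y,\varphi_{-i})\le\sum_i\mathbb E\big(\mathbb E[\varphi_i\mid Y,\varphi_{-i}]\big)^2.$$
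Condition on $\varphi_{-i}$ and on the other columns of $Y$, and apply Lemma 2.6 with $b=1$ and $\eta=\varphi_i$. Property 4 allows $\psi=|R_t|^D$. By (13) and $D\ge2$, each summand is at most $Cr_t(2D)^D\le C'(N^{-1}+\lambda^{T-1})$. □

**Theorem 2.8.** *Let $t\ge1$ and $\gamma<\gamma_t$. For every $\varepsilon\le\varepsilon_0(\gamma,t)$ there is an integer $T\ge c(\gamma,t)\ln^t(1/\varepsilon)$ such that, for every $\sigma>0$,*
$$m_{\rm lin}(n)\ge c(\gamma,t,\sigma,\varepsilon)\,n^{1-1/T}\qquad\text{for all }n.$$

*Proof.* Let $a=\sqrt{\gamma_t}$ and $b=\sqrt{1-\gamma_t}$. Then $a^{-2}+4tb^{-2}=\gamma_t^{-2}<\gamma^{-2}$. Choose $\delta\in(0,1/4)$ so small that
$$\frac1{a^2}+\frac{4t(1+\delta)^6}{b^2(1-2\delta)^2}\le\frac1{\gamma^2}. \tag{14}$$
Take $P_\pm$ from Lemma 2.5 with $D=\lfloor C_2^{-1}\ln(1/(5\varepsilon))\rfloor$. For small $\varepsilon$ we have $D\ge2$, and $T=1+D+\dots+D^t$ has the required size.

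Let $N=n-1$ and $U=\Theta/\sqrt N$, with $\Theta$ as in Lemma 2.7. For $s=\pm1$, define $\mathcal D_s$ as follows. Draw independent uniform signs $y,\varphi$, draw $\xi\sim P_\varphi$, and put
$$x=yv,\qquad v=\Big(as\varphi,\ \frac{b\,U\xi}{(1+\delta)^2}\Big)\in\mathbb R\times\mathbb R^N.$$
For large $n$, with probability at least $23/24$ all singular values of $U$ lie in $[(1+\delta)^{-1},1+\delta]$. On this event $\|v\|\le1$. Moreover, the vector
$$w=\Big(\frac sa,\ \frac{2(1+\delta)^2}{b(1-2\delta)}\,U(U^TU)^{-1}\mathbf 1\Big)$$
has norm at most $1/\gamma$ by (14), and
$$w\cdot v=\varphi+\frac2{1-2\delta}\sum_k\xi_k\ge1.$$
Here we used property 1, and the fact that $\xi=0$ forces $\varphi=1$. Thus $\mathcal D_s$ is admissible. The point $x^*=(a,0)$ has label $s$ and mass at least $e^{-C_2D}/4>\varepsilon$.

The noisy sample is a fixed randomized function of $(s\varphi,Y)$, where $Y$ is as in Lemma 2.7 with $\kappa=b/(\sigma(1+\delta)^2)$. The product of the marginal laws of $\varphi$ and $Y$ is invariant under $\varphi\mapsto-\varphi$. The two sample laws are therefore at total variation distance at most $\sqrt{2I(\varphi;Y)}$.

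If $m\le cN^{1-1/T}$ with $c$ small, Lemma 2.7 makes this distance less than $1/4$. By Lemma 1.1, such a sample does not suffice. The finitely many remaining values of $n$ are covered by decreasing $c$, since at least one example is always needed. □

Theorems 2.4 and 2.8 give the main result.

**Corollary 2.9.** *Fix $\sigma>0$. If $\gamma>1/3$, then $m_{\rm lin}(n)$ is bounded in $n$ for every $\varepsilon$. If $t\ge1$ and $\gamma_{t+1}<\gamma<\gamma_t$, then (1) holds for all $\varepsilon\le\varepsilon_0(\gamma)$. For every $\gamma$ and $\varepsilon$, we have $m_{\rm lin}(n)=o(n)$.*

## 3. Neural networks for multi-class classification

Let $f_{\mathbf w}(x)=W_d\phi(W_{d-1}\cdots\phi(W_1x))\in\mathbb R^k$, where $\phi$ is the ReLU function and $d,k\ge2$. The widths are arbitrary. The margin of a vector $F\in\mathbb R^k$ at the label $y$ is $F[y]-\max_{j\ne y}F[j]$.

In this section $\mathcal D$ is admissible if $\|x\|\le B$ almost surely and some network with
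$$\|W_1\|_F\prod_{i=2}^d\|W_i\|_2\le\Lambda$$
has margin at least $\gamma$ almost surely.

### 3.1. Generalization bounds with input noise

The only step of our learner whose cost grows with $n$ is finding the subspace in which the clean inputs vary. Let $\Sigma=\mathbb E\,xx^T$.

**Lemma 3.1.** *Let $0<\eta\le\sigma^2$ and $m\ge(148^2\sigma^4n+144B^4)/\eta^2$. From $m$ noisy inputs one can compute an orthogonal projection $P$ such that, with probability at least $5/6$,*
$$\operatorname{rank}P\le\frac{3B^2}{2\eta},\qquad\|(I-P)\Sigma(I-P)\|_2\le6\eta.$$

*Proof.* Write the noisy inputs as the rows of $X+\sigma G$, and set
$$S=(X+\sigma G)^T(X+\sigma G)/m-\sigma^2I.$$
Let $\Pi$ project onto the column space of $X$, which has dimension at most $n$. Note that $m\ge n$. The Gaussian matrix bound with $s=3$ and Chebyshev's inequality show that, with probability at least $5/6$,
$$\|G^TG/m-I\|_2\le24\sqrt{n/m},\qquad\|\Pi G\|_2\le5\sqrt n,\qquad\|X^TX/m-\Sigma\|_F\le4B^2/\sqrt m.$$
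For unit $u$, the second bound gives $2\sigma|Xu\cdot Gu|\le\frac12\|Xu\|^2+50\sigma^2n$. Since $74\sigma^2\sqrt{n/m}+6B^2/\sqrt m\le\eta$, it follows that
$$\tfrac12\Sigma-\eta I\preceq S\preceq\tfrac32\Sigma+\eta I.$$
Let $P$ project onto the eigenspaces of $S$ with eigenvalues above $2\eta$. Unit vectors in its range have $u^T\Sigma u\ge2\eta/3$, and $\operatorname{tr}\Sigma\le B^2$. This bounds the rank. Unit vectors in its kernel have $u^T\Sigma u\le6\eta$. □

**Theorem 3.2.** *Let $n\ge4$, $\varepsilon\le1/10$ and $\gamma/\Lambda\le\min(\sigma,B)/32$. Then (2) holds with absolute constants $c,C>0$ and with $C'=C'(B,\Lambda,\gamma,\sigma,\varepsilon,k)$. The lower bound already holds for networks of width eight.*

*Proof. Upper bound.* Apply Lemma 3.1 with $\eta=\varepsilon\gamma^2/(1536\Lambda^2)$, and suppose its conclusion holds. For a network $f$ that realizes the margin,
$$\mathbb E\|f(x)-f(Px)\|^2\le\prod_{i\ge2}\|W_i\|_2^2\cdot\mathbb E\|W_1(I-P)x\|^2\le6\eta\Lambda^2.$$
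Thus $\|f(x)-f(Px)\|\le\gamma/8$, except with probability $\varepsilon/4$.

Identify the range of $P$ with $\mathbb R^r$, where $r$ is bounded independently of $n$. By the Arzelà–Ascoli theorem, the $\Lambda$-Lipschitz maps from its ball of radius $B$ to $\mathbb R^k$ that vanish at zero have a finite uniform $\gamma/8$-net $\mathcal F_r$. Some $F\in\mathcal F_r$ has margin at least $\gamma/2$ at $(Px,y)$, except with probability $\varepsilon/4$.

Assign to a margin $\mu$ the loss $\min\{1,\max\{0,1-2\mu/\gamma\}\}$, which dominates the classification error. For each $F\in\mathcal F_r$ and each label, approximate this loss within $\varepsilon/8$ by a polynomial on the ball. By (3), a fresh example $(P\tilde x,y)$ gives an unbiased estimate of the expected polynomial loss. Its variance is bounded independently of $n$ and $\mathcal D$.

A number of fresh examples independent of $n$ therefore estimates all the expected losses within $\varepsilon/4$, with probability at least $5/6$. Let $F$ minimize the estimate. The classifier $x\mapsto\arg\max_jF(Px)[j]$ then has error at most $3\varepsilon/4$.

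*Lower bound.* We use the second moment method, as for spiked matrices [13]. Let $b=22\gamma/\Lambda$, $p=5\varepsilon$ and $N=n-3$. Then $b\le\sigma$ and $\sqrt2b\le B$. Let $\theta$ vanish in the first three coordinates and have independent uniform entries $\pm N^{-1/2}$ elsewhere.

With probability $1-p$, draw $x$ uniformly from $\{be_3,-be_3\}$. Otherwise put $x=b(e_j+a\theta)$. Here $j$ is uniform in $\{1,2\}$, and $a$ independently equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. For $s=\pm1$, let
$$F_s(x)=\phi(x_3)-\phi(-x_3)+s\Big(\phi(x_1)-\phi(x_2)+2\sum_{\omega=\pm1}\big[\phi(\omega\,\theta\cdot x-x_1)-\phi(\omega\,\theta\cdot x-x_2)\big]\Big).$$
This function equals $\pm b$ at $\pm be_3$. It equals $sb$ at $be_1$ and $b(e_2\pm\theta)$, and $-sb$ at $be_2$ and $b(e_1\pm\theta)$. Give $x$ the label $1$ if $F_s(x)>0$, and the label $2$ otherwise.

The network $(\Lambda/22)(F_s,-F_s,0,\dots,0)$ has eight hidden units and margin at least $\gamma$. Its norm product is $\sqrt{12}\sqrt{40}\,\Lambda/22\le\Lambda$. Identity layers extend it to any depth. The point $be_1$ has mass $p/4>\varepsilon$, and its label depends on $s$.

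Let $\mathcal Q$ be the law of a noisy example after the term $ba\theta$ is deleted from the input. It does not depend on $s$, because the pair $(j,y)$ is uniform for both signs. Relative to $\mathcal Q$, a noisy example has density
$$\ell_\theta=1+\pi\Big(e^{-b^2/(2\sigma^2)}\cosh(b\,\theta\cdot\tilde x/\sigma^2)-1\Big).$$
Here $\pi$ is the conditional probability that $x$ has a nonzero $\theta$-component, given $y$ and the first three noisy coordinates.

For each label, such a component occurs with probability $p/4$, at a single $be_j$. The point $\pm be_3$ with that label has probability $(1-p)/2$. Keeping only this point in the denominator of Bayes' formula gives
$$\mathbb E_{\mathcal Q}\pi^2\le2\,\frac{(p/4)^2}{(1-p)/2}\,e^{2b^2/\sigma^2}\le4p^2.$$
Let $\theta'$ be an independent copy of $\theta$, and put $R=\theta\cdot\theta'$. Then
$$\mathbb E_{\mathcal Q}[\ell_\theta\ell_{\theta'}]=1+\mathbb E_{\mathcal Q}\pi^2\,\big(\cosh(b^2R/\sigma^2)-1\big)\le\exp(4p^2b^4R^2/\sigma^4).$$
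Since $R$ is an average of $N$ independent signs, $\mathbb Ee^{uR^2}\le(1-2u/N)^{-1/2}$ for $0\le u<N/2$. For either $s$, the divergence of the averaged sample law from $\mathcal Q^m$ thus satisfies
$$1+\chi^2\le\Big(1-\frac{8mp^2b^4}{N\sigma^4}\Big)^{-1/2}.$$
If $m\le N\sigma^4/(80p^2b^4)$, then $\chi^2<1/9$, and the two sample laws are at distance less than $1/3$. Lemma 1.1 and $N\ge n/4$ finish the proof. □

### 3.2. Comparison with earlier bounds and adversarial perturbations

Theorem 3.3 of [4] bounds the noisy loss of a network by its clean empirical margin loss, for small noise. Our Theorem 3.2 concerns noise in the training sample. For this problem, it shows that a product of the dimension and the weight norms is necessary for every method. When $n$ and $m$ grow proportionally, the best achievable error has order
$$\frac{\sigma^2\Lambda^2}{\gamma^2}\sqrt{\frac nm},$$
as long as this quantity is small. The input radius, the width and the depth do not otherwise enter this term.

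It was suggested in [4] that random and adversarial perturbations lead to similar generalization bounds. For perturbations of the training inputs, they behave very differently. An adversary with budget $\gamma$ can move the inputs of both distributions $x=y\gamma e_1$ and $x=-y\gamma e_1$ to zero, so that no sample size suffices. Gaussian perturbations have length about $\sigma\sqrt n$, and yet a linear rule can be learned from $o(n)$ examples.

## 4. Conclusion

Under Gaussian noise in the training inputs, a margin above $1/3$ frees linear classification from the dimension. Smaller margins cost a power of $n$ below one. The gap between this exponent and one loses a further factor of $\ln(1/\varepsilon)$ at each margin $1/(1+2\sqrt t)$. For networks, the full factor $n$ is necessary, and its coefficient is determined up to absolute constants.

These results describe growth in $n$ with the other parameters fixed. The constant $C$ in (1) and the term $C'$ in (2) are very large, and the learners do not output a classifier in the original model. At a critical margin $\gamma=\gamma_t$, our theorems do not decide which of the two adjacent regimes applies. We also do not know whether the same critical margins govern learners that must output a halfspace.
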